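# Recombination Crosses Fitness Valleys in Near-Linear Time: A Threshold for Directed Evolution at One Mutation per Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed evolution (DE) improves a population of sequences by mutation, recombination and selection. Its strongest guarantees assume either a smooth landscape or a device that keeps the population diverse. We study the process with no such device: the standard steady-state genetic algorithm with constant crossover probability. Fitness on $\{0,1\}^d$ is any injective function of the distance to the optimum whose valleys have width at most a constant $w$.

We prove that a logarithmic population, with mutation rate $\chi/d$ for any constant $\chi\ge1$, finds the optimum in $O(d\log^2 d)$ expected evaluations. The exponent does not depend on $w$. For the classical Jump landscape, which has a single valley, the best previous bound for this algorithm was $O(d^{w-1})$ when $w\ge3$. No method, including one guided by a learned model, can improve on our bound by more than a factor $O(\log^3 d)$.

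Both conditions are sharp. On Jump, started from copies of one local optimum, a population of size $d^{o(1)}$ needs $d^{w-o(1)}$ evaluations if its size is $o(\log d)$, or if its size is at least $C\log d$ and $\chi<1$.

## 1 Introduction

Protein engineering searches a combinatorial space of sequences for one of high fitness. The search is hard because sites interact. Several changes that help together may each be harmful alone, so a good sequence can be separated from every better one by a fitness valley. Mutation crosses a valley of width $w$ by making $w$ particular changes at once. For a sequence with $d$ sites, this takes about $d^w$ trials.

Directed evolution has a second operator, recombination, which assembles changes found in different individuals. It is useful only when the individuals differ. Yuan et al. [1] made this quantitative. They showed that the progress of crossover with selection is bounded below by a measure of diversity, supplied that diversity through model-directed mutation, and obtained a regret bound for linear fitness functions. This leaves two basic questions. What does recombination achieve on a landscape with valleys? And does diversity have to be supplied from outside?

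The theory of evolutionary algorithms has pursued these questions since Jansen and Wegener [3], mainly on the Jump landscape. Running times whose exponent is independent of $w$ are known when crossover is very rare or the algorithm is modified. For the unmodified algorithm with constant crossover probability, the proven gain over mutation has been one factor of $d$ [6, 7]. The difficulty is that similar parents have more viable children than dissimilar ones. Frequent crossover therefore selects against the diversity it needs.

We show that the unmodified process crosses every valley of fixed width in near-linear time. We also show that it can fail as soon as the mutation rate drops below one mutation per sequence. The main idea is to compare lineages that differ in whether one site has been repaired. At or above the threshold rate, the repaired lineage does at least as well against the same mates, however the other sites are correlated.

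## 2 Related work

**Evolutionary algorithms.** On Jump with gap $w$, Jansen and Wegener [3] and Kötzing, Sudholt and Theile [4] proved fast running times for crossover probabilities that vanish like $1/d$. Dang et al. [5] obtained fast running times from explicit diversity mechanisms. Opris, Lengler and Sudholt [8] did so for a variant in which several crossover children compete. Opris and Antipov [9] study changes to parent selection.

The closest work concerns the unmodified algorithm. Dang et al. [6] discovered that crossover followed by mutation creates diversity. They proved a bound $O(d^{w-1}\log d)$ at mutation rate $1/d$, and $O(d^{w-1})$ at larger rates. Doerr, Echarghaoui, Jamal and Krejca [7] obtained the factor-$d$ gain at the standard rate with a logarithmic population. Both papers control the largest group of identical individuals, and Lemma A.5 below follows that idea. Such control provides parents that differ in two sites. Crossing the valley by recombination alone requires parents that differ in $2w$ sites.

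**Bandits for directed evolution.** The regret bound of [1] is for linear fitness. Qiu et al. [2] allow a Gaussian process prior, but assume local concavity and a condition on the progress of local search. Neither result covers valleys.

**Population genetics.** Global epistasis models fitness as a nonlinear function of an additive trait [10]. Our landscapes are its equal-effects case. Valley crossing at two loci is analyzed in [11]. We borrow two classical ideas: weighting individuals by reproductive value (see [12]), and deducing persistence from growth when rare (see [13]).

**Remark.** We count fitness evaluations until the optimum is found, and we do not prove a regret bound. The algorithm is standard, and the contribution is its analysis.

## 3 Model for directed evolution

### 3.1 Process overview

The population is a multiset of $M$ sequences. Each step produces one child, evaluates it, and discards a least fit individual. Selection uses fitness values only.

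### 3.2 Motif features, utility model and operators

As in [1], a sequence is described by $d$ binary motif features. Let $x^\star$ be the unknown optimum. We identify a sequence $x$ with its set of *defects*, the sites where it differs from $x^\star$. Its *level* is $|x|$.

**Assumption 3.1 (Valleys of width at most $w$).** The fitness is $f(x)=g(|x|)$, where $g:\{0,\dots,d\}\to\mathbb R$ is injective. For every $k\ge1$ there is an $s$ with $1\le s\le\min(w,k)$ and $g(k-s)>g(k)$.

There may be order $d$ valleys, as in the Hurdle landscape [14]. The landscape $\mathrm{Jump}_w$ has $g(k)=k$ for $0<k<w$ and $g(k)=d+w-k$ otherwise.

**Definition 3.2 (Operators).** $\mathtt{Rcb}(x,y)$ copies each site from $x$ or $y$, independently and with equal probability. $\mathtt{Mut}(x)$ flips each site independently with probability $\chi/d$.

These are the operators of [1], with every site open to mutation.

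### 3.3 Problem formulation

Let $\tau$ be the number of steps until the population contains $x^\star$. The number of evaluations is $M+\tau$. We treat $w$, $\chi$ and the crossover probability $p_c$ as constants, and take $d$ sufficiently large.

## 4 Steady-state directed evolution

**Algorithm 1 (The $(M+1)$ genetic algorithm).** Start from any $M$ sequences and repeat:

1. Sample $x,y$ from the population, uniformly with replacement.
2. With probability $p_c$, set $z=\mathtt{Mut}(\mathtt{Rcb}(x,y))$. Otherwise set $z=\mathtt{Mut}(x)$.
3. Evaluate $z$ and add it to the population.
4. Remove a least fit individual, breaking ties uniformly at random.

## 5 Main results

### 5.1 Crossover favors a repaired site

We first describe one mating in the limit of long sequences. Two sets $x,y$ have the *same level* if $|x\setminus y|=|y\setminus x|<\infty$. Write $j(x,y)$ for this number, which is half their Hamming distance.

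Their *ideal child* $z$ is $\mathtt{Rcb}(x,y)$ together with $\mathrm{Poisson}(\chi)$ defects at new, unused sites. For a function $h$ that does not distinguish between new sites, put
$$Kh(x,y)=\mathbb E\big[h(z)\,\mathbf 1\{z\text{ has the same level as }x\}\big].$$
Fix a site $i$. Call $z'$ a *repair* of $z$ if $i\in z$ and $z'=z-i+b$ for some site $b\notin z$.

**Theorem 5.1 (Dominance of repaired lineages).** *Let $\chi\ge1$. Let $x,y$ have the same level and both contain $i$, and let $x'$ be a repair of $x$. Let $h,h'\ge0$, where $h'$ vanishes on sets containing $i$ and $h'(z')\ge h(z)$ whenever $z'$ is a repair of $z$. Then*
$$2Kh'(x',y)\ \ge\ (1+\gamma_{j(x,y)})\,Kh(x,y).$$
*Here $\gamma_0=(\chi-1)/2$, and for $j\ge1$ the number $\gamma_j$ is positive and depends only on $j$ and $\chi$.*

The factor 2 is the right normalization because a rare individual can be either of the two parents.

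**Proof sketch.** A child that inherits the repaired site has room for one more defect elsewhere. Mutation supplies $\chi\ge1$ defects on average, so this room does not reduce the chance of staying at the same level. A monotone coupling makes the child of $x'$ a repair of the child of $x$. The full proof is in Appendix C. ∎

**Remark on diversity.** The repair relation passes from parents to children, so the theorem can be iterated along any sequence of mates that contain $i$. This removes the need to control correlations between sites. At $\chi=1$ the gain is strict whenever the parents differ, so existing diversity produces more of it.

### 5.2 Running time of directed evolution

**Theorem 5.2 (Near-linear time).** *Fix $w\ge1$, $\chi\ge1$ and $p_c\in(0,1)$. There is a constant $C_0$ such that, for every landscape satisfying Assumption 3.1, every $M\ge C_0\log d$ and every initial population,*
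$$\mathbb E\,\tau=O\big(Md\log(Md)\big).$$
*In particular, $M=\lceil C_0\log d\rceil$ gives $O(d\log^2d)$ evaluations. For $p_c=1$ the bound holds with an extra factor $M$.*

**Theorem 5.3 (Both conditions are sharp).** *Fix $w\ge2$, $\chi>0$ and $p_c\in(0,1]$. Run Algorithm 1 on $\mathrm{Jump}_w$ from $M=d^{o(1)}$ copies of one sequence of level $w$. Suppose that either*

*(a) $\chi<1$ and $M\ge C_1\log d$, for a suitable constant $C_1$; or*

*(b) $M=o(\log d)$.*

*Then $\mathbb P(\tau\le d^{w-\varepsilon})\to0$ for every $\varepsilon>0$.*

**Remark on learned models.** An evaluation returns one of $d+1$ values, and there are $2^d$ possible optima. By the standard decision-tree count [15], every algorithm needs $\Omega(d/\log d)$ expected evaluations for a uniformly random $x^\star$. This holds even if it knows $g$ and can synthesize any sequence. On these landscapes, model guidance can therefore save at most a factor $O(\log^3d)$.

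**Remark on scope.** Our constants grow very quickly with $w$. We do not prove the bound $\mathrm{poly}(d)+O(4^w)$ that one may expect on Jump for growing $w$. The proof uses exact ties between sequences of equal level, so it assumes equal site effects and exact evaluations. Theorem 5.3 concerns a start from a single wild type, and makes no claim about random initialization.

### 5.3 Proof sketch

It suffices to cross one valley, starting with the whole population at one level $k$.

**Step 1: Clones break up.** A drift calculation shows that soon no sequence fills almost the whole population, and that this persists. At $\chi=1$ the first-order drift vanishes, but the second-order term is positive.

**Step 2: Rare repairs spread.** Given Step 1, we iterate Theorem 5.1 to show that the number of individuals lacking a nearly universal defect doubles in $O(M)$ steps. Hence shared defects stop being shared, and no new defect becomes universal.

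**Step 3: Repairs combine.** Once enough defects are no longer shared, one lineage exchanges them for rare defects with constant probability. It is then far from most of the population, and one crossover crosses the valley. ∎

## A Proof of Theorem 5.2

The letters $c,C$ denote positive constants that depend only on $w,\chi,p_c$ and may change between occurrences. The constant $C_0$ is chosen last.

### A.1 Reduction to one level

**Proposition A.1.** *Let $\chi\ge1$, $p_c\in(0,1]$ and $M\ge C_0\log d$. If all individuals have level $k\ge1$, a fitter child is born within $O(M(d/k+\log M))$ expected steps.*

This implies Theorem 5.2. The best fitness never decreases, so each level is the best level during at most one period.

During that period, suppose $m<M$ individuals have the best fitness. The number $m$ cannot decrease. It increases with probability at least $cm/M$, through a step with no crossover and no mutation. The level therefore takes over, or is surpassed, in $O(M\log M)$ expected steps. For $p_c=1$, sampling the same parent twice gives probability at least $cm/M^2$ instead. Now apply Proposition A.1 and sum over $k$.

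### A.2 Notation

Fix $k$, and fix $s\le\min(w,k)$ with $g(k-s)>g(k)$. Call a child *neutral* if its level is $k$. We analyze the chain that discards every other child. It agrees with Algorithm 1 until a fitter child is born.

Let $N_i$ be the number of individuals that do not contain $i$. Let $1-v$ be the largest frequency of a single sequence.

Call the population *spread* if some member $x$ has $j(x,y)\ge s$ for at least half of the members $y$. Let $\tau_0$ be the first time this happens. In a population that is not spread, any two members are at distance less than $s$ from a common third member. Hence
$$j(x,y)\le D:=2w\quad\text{for all members }x,y. \tag{A.1}$$
In that case, each possible outcome of a crossover has probability at least $4^{-D}$.

Consider a class of individuals with frequency $\pi$, where membership is fixed at birth. Let $B$ be the probability that the next child is neutral. Let $B_*$ be the probability that it is neutral and in the class. The size of the class changes in expectation by $B_*-(M\pi B+B_*)/(M+1)$, so
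$$\mathbb E[\Delta\pi\mid\text{past}]=\frac{B_*-\pi B}{M+1}. \tag{A.2}$$

We also use *Poisson approximation* in the following form. For a nonempty set $U$ of sites, mutation can be coupled, with failure probability $O(|U|/d)$, to flip no site of $U$ and $\mathrm{Poisson}(\chi)$ sites outside $U$.

### A.3 Two elementary estimates

**Lemma A.2 (Races).** *Suppose that, until one of them occurs, each step brings success with conditional probability at least $a/M$ and failure with conditional probability at most $b/M$. Then success comes first, and within $m$ steps, with probability at least $(1+b/a+M/(am))^{-1}$.*

*Proof.* Let $E$ be the expected number of the first $m$ steps that begin with neither event having occurred. The success probability is at least $aE/M$. The failure probability is at most $bE/M$. The probability of neither is at most $E/m$. These three probabilities sum to one. ∎

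**Lemma A.3 (Counts).** *Let $Y_n\ge0$ be an adapted integer process with steps in $\{-1,0,1\}$. Let $T$ be a positive integer and $M\ge4$.*

*(a) Suppose $Y_0\le y$ and up-steps have conditional probability at most $(Y_n+y)/M$. With probability at least $1-e^{-y}$, we have $Y_n\le3e^{4T}y$ for all $n\le2TM$.*

*(b) Suppose $Y_0\ge y$ and down-steps have conditional probability at most $Y_n/M$. With probability at least $1-\exp(-e^{-8T}y/2)$, we have $Y_n\ge e^{-8T}y/2$ for all $n\le 2TM$.*

*Proof.* Use $e^\lambda-1\le2\lambda$ on $[0,1]$. In (a), the process $\exp\{(1+2/M)^{-n}(Y_n+y)\}$ is a supermartingale starting at no more than $e^{2y}$. In (b), put $\lambda_n=(1-2/M)^{2TM-n}\in[e^{-8T},1]$. Then $e^{-\lambda_nY_n}$ is a supermartingale. Apply the maximal inequality at the levels $e^{3y}$ and $e^{-\lambda_0y/2}$, respectively. ∎

### A.4 Spread populations cross the valley

**Lemma A.4.** *From a spread population, a fitter child is born within $M$ steps with probability at least $c$.*

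*Proof.* Iterating Assumption 3.1 gives levels $k-s=k_1>k_2>\dots>0$ ending at level 0. They are all fitter than $k$, and their gaps are at most $w$.

For parents at distance $j\ge s$, crossover produces the level $X=k-j+\mathrm{Bin}(2j,\tfrac12)$. Its mass function is nondecreasing up to $k$, so
$$\mathbb P(X\in\{k_1,k_2,\dots,0\})\ge\frac1w\,\mathbb P(X\le k-s)\ge\frac{4^{-s}}{2w}.$$
For the last inequality, require $2s$ specified coins to be zero and the sum of the rest to be at most its mean. With probability at least $c$, no mutation occurs.

Let $x$ witness the spread. For the next $\lfloor M/4\rfloor$ steps, at least $M/4$ members remain at distance at least $s$ from $x$. While $x$ survives, each step gives a fitter child with probability at least $c/M$, and removes $x$ with probability at most $1/M$. Apply Lemma A.2. ∎

### A.5 Clones break up and rare repairs spread

The next two lemmas are proved in Appendix D.

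**Lemma A.5.** *There are constants $0<\delta<v_0<1/4$ such that the following hold for $k\le d/4$.*

*(a) The expected time until $v>v_0$ or the population is spread is $O(Md/k)$.*

*(b) Suppose $v>v_0$ initially. The probability that $v<\delta$ at some time $n\le\min(\ell,\tau_0)$ is at most $\ell^2e^{-cM}$.*

**Lemma A.6.** *There are constants $T\in\mathbb N$ and $\eta,\kappa\in(0,1/4]$ with the following property. Let $k\le\kappa d$, and suppose $N_i=N\in[1,\eta M]$ initially. Consider the window of the next $T(M+1)$ steps. With probability at least $1-Ce^{-cN}$, both of the following hold.*

*(a) $N_i\ge e^{-8T}N/2$ throughout the window.*

*(b) If $v\ge\delta$ throughout the window and the population is never spread in it, then $N_i\ge2N$ at its end.*

### A.6 Proof of Proposition A.1

Put $\ell=\lceil CM(d/k+\log M)\rceil$. We show that, from any population at level $k$, a fitter child is born within $O(\ell)$ steps with probability at least $c$. Restarting then bounds the expectation.

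First suppose $k>\kappa d$. A spread population is covered by Lemma A.4. Otherwise, with probability at least $c$, crossover returns its first parent and mutation removes exactly $s$ defects. From now on, assume $k\le\kappa d$.

**Locked and released sites.** Wait until $v>v_0$ or the population is spread. By Lemma A.5(a), this takes $O(Md/k)$ expected steps.

From that moment, call a site *released* once $N_i>\eta M$ has held, and *locked* until then. By (A.1), each member has at most $D$ defects outside a fixed member. A locked site is carried by more than half the population. So at most $k+2D$ sites are locked initially.

Put $\eta_1=e^{-8T}\eta/4$. Let $\beta$ be the first subsequent time at which $v<\delta$, or some released site has $N_i<\eta_1M$. We claim that
$$\mathbb P\big(\beta\le\min(\ell,\tau_0)\big)\le C(\ell^2+d\ell)e^{-cM}\le\tfrac14. \tag{A.3}$$

Lemma A.5(b) handles the event $v<\delta$. If a released site falls below $\eta_1M$ first, consider the last earlier time when $N_i=\lfloor\eta M\rfloor$. The window starting then violates Lemma A.6. It violates part (a) if the fall occurs inside the window, and part (b) otherwise. A union bound over sites and starting times gives the first inequality in (A.3). The second holds when $C_0$ is large.

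**Releasing another site.** Suppose more than $k-s$ sites are locked. We make the following attempt, counting it as successful also if $\tau_0$ or $\beta$ occurs.

1. Wait until some locked site has $N_i\ge1$. Until then, every member contains every locked site, and there are at least $k-s+1\ge k/w$ such sites. With probability at least $ck/d$ per step, a copy of a parent loses one locked defect, gains one other defect, and survives. The expected wait is $O(d/k)$.

2. Let $N_0$ be a constant with $\sum_{r\ge0}C\exp(-c2^rN_0)\le1/2$, using the constants of Lemma A.6. While $1\le N_i<N_0$, exact copying increases $N_i$ with probability at least $c/M$. It decreases with probability at most $N_0/M$. By at most $N_0$ applications of Lemma A.2, it reaches $N_0$ within $O(M)$ steps with probability at least $c$.

3. Apply Lemma A.6 in consecutive windows, ending the attempt if $N_i$ fails to double. With probability at least $1/2$, the attempt succeeds within $1+\log_2M$ windows.

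Each attempt takes $O(d/k+M\log M)$ expected steps and succeeds with probability at least $c$. At most $2D+s$ releases are needed.

Now apply Markov's inequality and (A.3). With probability at least $1/2$, by time $\ell$ either the population has been spread, or we have reached a state in which all but at most $k-s$ sites satisfy $N_i\ge\eta_1M$.

**Combining repairs.** In the latter state, take any member $x$. It has $s$ defects $i_1,\dots,i_s$ with $N_{i_r}\ge\eta_1M$.

Set $\zeta=\min(\eta_1/2,1/(4w))$. Let $F$ be the set of sites outside $x$ that are carried by at most $\zeta M$ members. By (A.1), $|F|\ge d-k-D/\zeta\ge d/2$. During the next $\lfloor\zeta M\rfloor$ steps, every frequency changes by at most $\zeta$.

Track a lineage starting at $x$. In stage $r$, wait for a step in which all of the following happen:

- the tracked individual mates with a member lacking $i_r$;
- crossover copies the tracked individual at every site except $i_r$;
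- mutation adds one unused site of $F$ and does nothing else;
- the child survives.

Then track that child. Before $\tau_0$, such a step has probability at least $c/M$. The tracked individual is removed with probability at most $1/M$. Give each stage $\lfloor\zeta M/s\rfloor$ steps. By Lemma A.2, with probability at least $c$, either all stages succeed or $\tau_0$ occurs.

The final individual has $s$ defects in $F$, each carried by at most $2\zeta M$ members. At least $(1-2s\zeta)M\ge M/2$ members carry none of them. The population is therefore spread, and Lemma A.4 completes the proof. ∎

## B Proof of Theorem 5.3

Until time $\tau$, every member has level $w$, so (A.2) applies with $k=w$. For any $w$ specified sites, the probability that each is mutated at least once in $\ell$ specified steps is at most
$$(\chi\ell/d)^w. \tag{B.1}$$
In both cases we show that finding the optimum requires such a coincidence with $\ell=d^{o(1)}$.

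### B.1 Mutation below the threshold

Let $x_0$ be the initial sequence. Fix a small constant $a>0$, and stop the process when $N_i>aM$ for some $i\in x_0$. Before this stop, $x_0$ has frequency at least $1-wa$. Hence $B\ge e^{-\chi}-O(a+1/d)$.

Fix $i\in x_0$, and at some time mark all members lacking $i$. Mark a later child if it copies site $i$, without mutation, from a marked parent. Let $Y$ be the number of marked members.

Suppose a marked parent at distance $j\ge1$ from $x_0$ mates with $x_0$ and supplies site $i$. Up to an error $O(1/d)$, the child is neutral with probability
$$\mathbb P\big(\mathrm{Bin}(2j-1,\tfrac12)+\mathrm{Poisson}(\chi)=j\big)\le e^{-\chi}\,\frac{1+\chi}2.$$
Indeed, the binomial equals $j$ with probability at most $1/2$, and $\chi^r/r!\le\chi$ for $r\ge1$. Therefore
$$B_*\le\frac YM\Big[e^{-\chi}\Big(1-p_c\frac{1-\chi}2\Big)+O(a+1/d)\Big].$$
For small $a$, (A.2) gives $\mathbb E[\Delta Y\mid\text{past}]\le-cY/M$. This has two consequences.

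First, $N_i$ has drift at most $-cN_i/M+\chi/d$. On $[aM/2,aM]$ this is at most a negative constant. So $e^{c'N_i}$ is a supermartingale there for a small constant $c'$, and each excursion crosses the interval with probability $e^{-\Omega(M)}$. For large $C_1$, the stop occurs within $d^w$ steps with probability $o(1)$.

Second, put $\ell=\lceil M\log^2d\rceil$. The probability that some mark survives for $\ell$ steps before the stop is at most $Me^{-c\log^2d}$. Take a union bound over $i\in x_0$ and all starting times up to $d^w$.

Thus, outside an event of probability $o(1)$, the optimum can be born at a step $n\le d^w$ only if every site of $x_0$ was mutated in the last $\ell+1$ steps. By (B.1),
$$\mathbb P(\tau\le d^{w-\varepsilon})\le o(1)+d^{w-\varepsilon}\big(\chi(\ell+1)/d\big)^w=o(1).$$

### B.2 Small populations

Suppose a sequence has $m<M$ copies. A step adds a copy and removes a different sequence with probability at least $c(m/M)^2(M-m)/(M+1)$. The product over $m$ is at least $e^{-CM}$. So from any state, the population becomes a clone within $M$ steps with at least this probability.

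Put $\ell=\lceil Me^{CM}\log^2d\rceil=d^{o(1)}$. With probability $1-o(1)$, every interval of $\ell$ steps before $\min(\tau,d^w)$ contains a time at which the population is a clone. Finding the optimum then requires all $w$ defects of some clone to be mutated in the following $\ell+1$ steps. Apply (B.1) conditionally at each possible time of that clone, and sum over times up to $d^{w-\varepsilon}$. ∎

## C Proof of Theorem 5.1

Let $A$ be a uniform subset of an $m$-element set, and let $r\sim\mathrm{Poisson}(\chi)$ be independent of $A$. Write $\lambda_{m,t}$ for their joint law restricted to $\{|A|+r=t\}$, and $Z(m,t)$ for its total mass.

**Coupling consecutive totals.** The normalized laws at totals $t$ and $t+1$ can be coupled so that the second outcome adds one element to $A$ or adds one to $r$. This is an instance of Efron's monotonicity theorem [16], and we verify it directly.

Up to normalization, the likelihood ratio between the two totals is $(m-t+r)/(t+1-r)$ as a function of $r$. As a function of $|A|$, it is $\chi/(t+1-|A|)$. Both are increasing, so both counts increase stochastically. The quantile coupling therefore has $r\le r'\le r+1$. Take $A$ and $A'$ to be initial segments of the same random ordering.

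**Comparing masses.** Count the ways to delete one unit from an outcome of total $t+1$. This gives
$$(t+1)Z(m,t+1)=\int(m-|A|+\chi)\,d\lambda_{m,t}.$$
Let $\bar r_j$ be the mean of $r$ under the normalized law $\lambda_{2j,j}$. It is zero for $j=0$ and positive for $j\ge1$. Since $|A|=t-r$,
$$R_j:=\frac{Z(2j,j+1)}{Z(2j,j)}=\frac{j+\chi+\bar r_j}{j+1},\qquad
\frac{Z(2j-1,j)}{Z(2j-1,j-1)}\ge1+\frac1j\quad(j\ge1).$$
Because $\chi\ge1$, we have $R_0=\chi\ge1$ and $R_j>1$ for $j\ge1$.

Now write $x'=x-i+b$, $j=j(x,y)$ and $G=x\cap y$.

**Case $b\notin y$.** A child counted by $Kh(x,y)$ is $G$ plus an outcome of $\lambda_{2j,j}$ on $x\triangle y$.

For the parents $(x',y)$, the factor 2 cancels the probability $1/2$ of omitting $i$. If the child inherits $b$, its remaining outcome has total $j$, and it is a repair of the corresponding child of $(x,y)$. If it does not inherit $b$, its remaining outcome has total $j+1$, and the coupling makes it a repair. Hence
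$$2Kh'(x',y)\ge\tfrac12(1+R_j)\,Kh(x,y).$$

**Case $b\in y$.** Now $j\ge1$. Use the $m=2j-1$ sites of $(x\triangle y)-b$. Then
$$Kh(x,y)=\tfrac12\int h(G+\cdot)\,d\lambda_{m,j}+\tfrac12\int h(G+b+\cdot)\,d\lambda_{m,j-1},$$
$$2Kh'(x',y)=\int h'(G-i+b+\cdot)\,d\lambda_{m,j}.$$
The last integral is at least the first integral, by pointwise comparison. It is at least $1+1/j$ times the second integral, by the coupling. Consequently,
$$2Kh'(x',y)\ge\Big(1+\frac1{2j+1}\Big)Kh(x,y).$$

Take $\gamma_0=(\chi-1)/2$, and $\gamma_j=\min\{(R_j-1)/2,\ 1/(2j+1)\}$ for $j\ge1$. ∎

## D Omitted proofs in Appendix A

### D.1 Proof of Lemma A.5

Suppose the population is not spread and $v\le v_0$. Let $x$ be the majority sequence, and let $\pi_j$ be the frequency of members at distance $j$ from $x$. Put $u=\pi_1+\pi_2$ and $\pi_*=\sum_{j\ge2}\pi_j$. We first prove
$$\mathbb E[\Delta u\mid\text{past}]\ge\frac{c\,(v^2+k/d)}{M+1}. \tag{D.1}$$

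Consider an ideal mating. The table gives $e^\chi$ times the probability of a neutral child at distance 1 or 2 from $x$.

| Parents | Weight |
|---|---|
| $x$ and distance 1 | $(1+\chi)/4$ |
| $x$ and distance 2 | $\frac12(\frac12+\frac\chi4)+\frac14(\frac14+\frac\chi2+\frac{\chi^2}8)\ge\frac{19}{32}$ |
| $x$ and distance at least 3 | at least $4^{-D}$ |
| both at distance 1 | at least $\frac{19}{32}$ |

For the last row, identical parents give weight 1. Parents at mutual distance 1 give $(2+\chi)/4$. Parents at mutual distance 2 have the same union and intersection as a pair in the second row.

Let $\tilde B_*$ and $\tilde B$ be the quantities in (A.2) for this class under ideal mating. A mating of $x$ with a member at distance 1 has total neutral weight $(2+\chi)/4$. Thus
$$e^\chi\tilde B_*\ge\pi_0\Big(\frac{1+\chi}2\pi_1+\frac{19}{16}\pi_2+2\cdot4^{-D}\sum_{j\ge3}\pi_j\Big)+\frac{19}{32}\pi_1^2,$$
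$$e^\chi\tilde B=1-\frac{2-\chi}2\pi_1+O(\pi_1^2+\pi_*).$$
Substituting $\pi_0=1-\pi_1-\pi_*$ gives
$$e^\chi(\tilde B_*-u\tilde B)\ge\frac{\chi-1}2\pi_1(1-2\pi_1)+\frac3{32}\pi_1^2+4^{-D}\pi_*-Cv(\pi_1^2+\pi_*).$$
For small $v_0$, the right side is at least $cv^2$. Ideal steps without crossover contribute zero, since their neutral children are exact copies.

Now return to the true mutation operator. Poisson approximation changes $uB$ by $O(vk/d)$. It changes the contribution to $B_*$ from steps with a parent other than $x$ by the same order. Steps whose parents all equal $x$ contribute at least $ck/d$ to $B_*$, by exchanging one defect for another. Decreasing $v_0$ if necessary proves (D.1).

Part (a) follows by optional stopping, because $0\le u\le1$.

For part (b), let $n_2$ be the first time that $v<\delta$. Let $n_1$ be the step following the last earlier time with $v>v_0$. On $[n_1,n_2)$ the majority sequence is fixed and $\delta\le v\le v_0$. If $\delta\le v_0/4$, then $v\ge v_0/2$ during the first $\lfloor v_0M/4\rfloor$ of these steps.

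By (D.1), the total conditional drift $\Gamma$ of $Mu$ over this interval satisfies
$$\Gamma\ge c_1v_0^3M\qquad\text{and}\qquad\Gamma\ge c_1\delta^2(n_2-n_1),$$
where $c_1$ does not depend on $\delta$. Choose also $\delta\le c_1v_0^3/2$. The actual increase of $Mu$ is then at most $\delta M\le\Gamma/2$.

The martingale part of $Mu$ must therefore fall by at least $\Gamma/2\ge c\sqrt{M(n_2-n_1)}$. Its increments are bounded by 2. For fixed $n_1,n_2$, Azuma's inequality bounds the probability of this by $e^{-cM}$. Sum over the pairs $n_1,n_2\le\ell$. ∎

### D.2 Proof of Lemma A.6

We choose the constants in this order: a large $T$, a small tolerance $\epsilon$, and then small $\eta$ and $\kappa$. The symbol $C_T$ denotes a constant that may depend on $T$ but not on the later choices. Put $H=T(M+1)$, $\theta=p_c/(M+1)$ and $\rho=N/M$.

Part (a) is Lemma A.3(b). For part (b), we may assume that the initial population is not spread.

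**Step 1: Finitely many types.** Fix an initial member $x_0$ containing $i$. A sequence *deviates* at the sites where it differs from $x_0$. Let $S$ consist of $i$ and all sites at which more than $\eta M$ initial members deviate. By (A.1), $|S|\le1+2D/\eta$.

Mark the $N$ initial members lacking $i$. Mark a later child if it copies site $i$, without mutation, from a marked parent. Outside an event of probability $Ce^{-cN}$, the following hold throughout the window.

- **(E1)** At $i$, and at each site outside $S$, the frequency of deviation is at most $3e^{4T}\eta$.
- **(E2)** There are at most $3e^{4T}N$ marked members.
- **(E3)** Some initial member survives.

To see this, note that a child copies any given site from a uniformly distributed member. A deviation count $Y$ therefore increases with probability at most $Y/M+\chi/d$. Lemma A.3(a) and a union bound give (E1), with failure probability at most $de^{-\eta M}\le e^{-\eta M/2}$. The same lemma gives (E2). Lemma A.3(b), applied to the surviving initial members, gives (E3).

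Under (E3), and before $\tau_0$, every member has $j(x,x_0)\le2D$. Define the *type* of $x$ to be
$$\big(x\cap S,\ \ |x_0\setminus(x\cup S)|,\ \ |x\setminus(x_0\cup S)|\big).$$
Let $\mathcal T$ be the set of neutral types that contain $i$ and lie within distance $2D$ of $x_0$. Let $\mathcal T'$ be the set of neutral types that lack $i$ and lie within distance $2D+1$. The sizes of both sets are bounded independently of $d$, $k$ and $M$. Every repair of a type in $\mathcal T$ lies in $\mathcal T'$. Functions on either set are extended by zero.

We define ideal mating of two types by placing the parents' deviations outside $S$ at distinct sites. To make this always possible, the ideal model adds infinitely many auxiliary sites to $x_0$ and to its complement. The sets $\mathcal T,\mathcal T'$ are taken in this enlarged model. The operator $K$ and Theorem 5.1 then apply to functions of types.

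**Step 2: Approximate linear equations.** Let $\nu_n$ be the row vector of frequencies of the types in $\mathcal T$ at time $n$. Let $\nu'_n$ be the vector of frequencies of marked members, indexed by $\mathcal T'$. Let $W_n\in[0,1]$ be the true probability that a crossover step gives a neutral child. Define
$$L_nh(x)=\sum_{y\in\mathcal T}\nu_n(y)Kh(x,y),\qquad
L'_nh'(x')=2\sum_{y\in\mathcal T}\nu_n(y)Kh'(x',y),$$
$$A_n=(1-\theta W_n)I+\theta L_n,\qquad A'_n=(1-\theta W_n)I+\theta L'_n.$$
All four matrices are nonnegative. The row sums of $L_n$ and $L'_n$ are at most one.

While (E1)–(E3) hold and the population is not spread, (A.2) gives
$$\nu_{n+1}=\nu_nA_n+\xi_{n+1}+e_n,\qquad
\nu'_{n+1}=\nu'_nA'_n+\xi'_{n+1}+e'_n. \tag{D.2}$$
Here $\xi,\xi'$ are martingale differences, and
$$\|e_n\|_1\le\frac{\epsilon}{M+1},\qquad\|e'_n\|_1\le\frac{\epsilon\rho}{M+1}.$$

These error bounds follow from three observations.

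1. Given one parent, the other lacks $i$ or shares one of its deviations outside $S$ with probability at most $C_T\eta$, by (E1).
2. Poisson approximation, with $U$ the union of $S$, $x_0$ and the parents, costs $O(\kappa+|S|/d)$.
3. Ideal steps without crossover cancel exactly in (A.2).

In the equation for $\nu'$, each error is multiplied by the marked frequency, which is at most $C_T\rho$. Small $\eta$ and $\kappa$ now give the stated bounds.

We use Freedman's inequality [17] in this form: a martingale with increments bounded by 2 and total conditional variance at most $V$ has maximal deviation at least $t$ with probability at most $2\exp(-t^2/(2V+4t))$.

Stop when one of (E1)–(E3) fails or the population is spread. Each coordinate of $M\sum\xi'_n$ then has total conditional variance at most $C_TN$. Each coordinate of $M\sum\xi_n$ has total conditional variance at most $H$. There are boundedly many coordinates. So outside a further event of probability $Ce^{-cN}$,
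$$\max_{n\le H}\Big\|\sum_{m\le n}\xi_m\Big\|_1\le\epsilon,\qquad
\max_{n\le H}\Big\|\sum_{m\le n}\xi'_m\Big\|_1\le\epsilon\rho. \tag{D.3}$$

The rest of the proof is deterministic. Fix a trajectory satisfying (E1)–(E3), (D.3), and the hypothesis of part (b).

**Step 3: Reproductive values.** Set $h_H=1$ on $\mathcal T$ and $h'_H=1$ on $\mathcal T'$. Working backward, define
$$h_n=A_nh_{n+1},\qquad h'_n=A'_nh'_{n+1}.$$
On their type sets, these functions lie in $[e^{-2T},e^T]$. They change by at most $\theta e^T$ per step. In particular, $h_n\le2h_{n+1}$ for large $M$.

By (D.2),
$$\nu_{n+1}h_{n+1}-\nu_nh_n=(\xi_{n+1}+e_n)h_{n+1},$$
and the same identity holds with primes. The functions $h_n,h'_n$ depend on the future. This causes no difficulty, because summation by parts needs only (D.3) and their bounded total variation. It gives
$$\big|\,\|\nu_H\|_1-\nu_nh_n\big|\le C_T\epsilon,\qquad
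\big|\,\|\nu'_H\|_1-\nu'_0h'_0\big|\le C_T\epsilon\rho.$$
By (E1), $\|\nu_H\|_1\ge3/4$ when $\eta$ is small. Hence, for small $\epsilon$,
$$\nu_nh_n\ge\tfrac12\quad\text{for all }n\le H,\qquad
\|\nu'_H\|_1\ge\nu'_0h'_0-\rho. \tag{D.4}$$

**Step 4: Iterating dominance.** We claim that there is a constant $\gamma\in(0,1)$, independent of $T$, such that
$$h'_n(x')\ge(1+\theta\gamma)^{H-n}h_n(x)\quad\text{whenever }x'\text{ is a repair of }x. \tag{D.5}$$
This is trivial for $x\notin\mathcal T$, so let $x\in\mathcal T$.

Distance zero in the ideal model requires equal types with no deviations outside $S$. Such a type is a single sequence. Since $v\ge\delta$, the mates $y\in\mathcal T$ with $1\le j(x,y)\le4D$ have total frequency at least $\delta-3e^{4T}\eta\ge\delta/2$.

For each such mate, the child can equal $x$. Therefore $Kh(x,y)\ge e^{-\chi}4^{-4D}h(x)$ for every $h\ge0$. Set
$$2\gamma=\tfrac12\,\delta\,e^{-\chi}4^{-4D}\min_{1\le j\le4D}\gamma_j .$$

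The claim holds at $n=H$. Suppose it holds at $n+1$, and write $\Lambda=(1+\theta\gamma)^{H-n-1}$. Apply Theorem 5.1 to each mate, placing its deviations outside $S$ away from those of both $x$ and $x'$. We obtain
$$L'_nh'_{n+1}(x')\ge\Lambda\big(L_nh_{n+1}(x)+2\gamma h_{n+1}(x)\big).$$
It follows that
$$h'_n(x')\ge\Lambda\big(h_n(x)+2\theta\gamma h_{n+1}(x)\big)\ge\Lambda(1+\theta\gamma)h_n(x).$$
This proves (D.5).

**Step 5: Forgetting the initial background.** Take any $x'\in\mathcal T'$ and $y\in\mathcal T$. With probability at least $4^{-4D-1}\chi e^{-\chi}$, their ideal child copies $y$ at every site except $i$ and gains one new defect. That child is a repair of $y$.

Thus, for $0\le n\le M$, (D.4) and (D.5) give
$$L'_nh'_{n+1}(x')\ge c\,(1+\theta\gamma)^{H-n-1}\,\nu_nh_{n+1}\ge c\,e^{p_c\gamma(T-1)/2}.$$
Unrolling the backward recursion over these $M+1$ steps yields
$$h'_0(x')\ge\sum_{n=0}^M(1-\theta)^n\,\theta\,L'_nh'_{n+1}(x')\ge c\,e^{p_c\gamma(T-1)/2}.$$

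Neither $c$ nor $\gamma$ in this step depends on $T$, $\epsilon$, $\eta$ or $\kappa$. We can therefore choose $T$ at the outset so that the right side is at least 3. Then (D.4) gives $\|\nu'_H\|_1\ge3\rho-\rho=2\rho$. Every marked member lacks $i$, so $N_i\ge2N$ at the end of the window. ∎
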